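# Exact Fit on Any Graph: The Sharp Cost of Aggregation in DPO

Claude

*Autonomous unpublished manuscript*

## Abstract

Which comparison graphs let a small aggregation error grow into a wrong policy? Sharp regret rates for population direct preference optimization (DPO) on response classes were known for particular paths and cycles with small within-class variation. We determine the worst-case regret over bounded class means, after optimizing weights and temperature, on every connected graph and for every common reward law. The answer solves one scalar equation that combines the drift of the comparison link with the concentration of graph distance. It is sharp up to constant factors on all graphs of bounded average degree with uniform reference, and up to an additional size-free term in general. The lower bounds fit every comparison exactly. For weights shared across environments, we prove that the small-variance regret on every bounded-degree graph is governed by its absolute algebraic connectivity. In that regime sharing costs at most a factor of order $\log n$, and can cost order $\log n/\log\log n$. We also remove the balance assumption from the known lower bound on cycles.

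## 1 Introduction

Additional comparisons need not remove the error that aggregation creates. When responses are merged into classes, win probabilities generally stop following the Bradley–Terry (BT) link on which DPO (Rafailov et al., 2023) relies. Anonymous (2027), cited below as [A], quantified this effect on a path of $n$ classes with periodic means. For a small-support reward law of variance $V$, every comparison is fitted, yet the best regret is $\Theta(\min\{n^2V^2,1\})$.

Closing the path repairs that example, and [A] gives sharp rates near it on the cycle. For other graph families it gives upper bounds, on trees and on dense graphs. General sparse graphs are left open.

**Drift and distance.** Theorem 1 determines the worst case of the same regret on arbitrary graphs. Means that are constant on distance layers produce exactly realizable comparisons, however many cycles the graph has. The score error can then grow by a fixed amount $\eta$ per layer. Conversely, reweighting can always hold the accumulating error to this same slope. The regret is therefore set by the concentration of Lipschitz functions. Neither small support nor small variance is needed.

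**Shared weights.** A weighting chosen before the environment faces a different geometry. Theorem 2 shows that, at small variance, Euclidean-valued Lipschitz maps replace real-valued ones. Theorem 3 extends the local cycle bound of [A] from balanced weightings to all positive weightings. The appendices contain the proofs.

## 2 Related Literature

**Aggregation and misspecification.** The experiment, the regret criterion, the three-level drift pattern and the use of residual circulations come from [A]. Gölz et al. (2025) had shown unbounded utility distortion for sampling concentrated near a path. Shirali et al. (2025) give the variance correction to the mixed link. Pukdee et al. (2026) and Xing (2026) analyze BT projection under misspecification. Wills et al. (2026) bound excess logistic risk through triangle curl. That risk is zero in the lower bounds of Theorem 1, so it cannot detect the error studied here.

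**Comparison design.** Han et al. (2026) and Yang and Ma (2026) control sampling error on general designs under a correctly specified model. Our probabilities are exact, and the error is a bias.

**Borrowed tools.** The spread constant is due to Alon et al. (1998). Its Euclidean version is dual to Fiedler's (1990) absolute algebraic connectivity (Sun et al., 2006; Göring et al., 2008). The logarithmic bounds between the two appear for metric spaces in Naor (2014); we adapt them to bounded-degree graphs. The duality between cycle means and uniform approximation of comparison matrices is in Elsner and van den Driessche (2004). We also use the doubling argument of Hyers (1941), Gaussian sign rounding as in Rietz (1974), and the principle that a spectral gap controls exponential moments (Gromov and Milman, 1983). The new results are the matching regret bounds.

## 3 Main Results

### 3.1 Experiment and regret

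Let $G=(\mathcal Z,E)$ be a connected simple graph with $n$ classes and diameter $D$. Orient each edge $e=(i,j)$ and put $(\mathsf Bx)_e=x_j-x_i$. A vector is *1-Lipschitz* if $\|\mathsf Bx\|_\infty\le1$. The class reference $\rho$ is positive, with $\max_z\rho_z\le1/3$. Write $\mathsf S_\rho(x)_z\propto\rho_ze^{x_z}$ and $\operatorname{osc}x=\max x-\min x$.

Fix $\beta>0$. Constants $c,C>0$ depend only on $\beta$ and on any displayed subscript, and may change between lines.

A reference draw from class $z$ has reward $\mu_z+U$. The common law $\nu$ of $U$ is centered, has finite support in $[-h,h]$, and has variance $V$. With $\sigma$ the logistic function and $U'$ an independent copy of $U$, put
$$F(t)=\mathbb E\sigma(t+U-U'),\qquad g=\operatorname{logit}F,\qquad Q_e=F((\mathsf B\mu)_e).$$
The target is the class marginal of the KL-regularized optimum over responses. It equals $q=\mathsf S_\rho(f/\beta)$, where $f_z=\mu_z+\beta\log\mathbb Ee^{U/\beta}$. For a common law, $q=\mathsf S_\rho(\mu/\beta)$.

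For positive edge weights $w$, DPO returns $\mathsf S_\rho(v_w/\tau)$. Here $v_w$ minimizes the weighted logistic risk. It is the unique solution, up to a constant, of
$$\mathsf B^\top\operatorname{diag}(w)\{\sigma(\mathsf Bv)-Q\}=0.\tag{1}$$
Define
$$R(\mu,w)=\inf_{\tau>0}\beta\,\mathrm{KL}(\mathsf S_\rho(v_w/\tau)\|q),$$
$$\mathcal R^{\rm adapt}=\sup_{\mu\in[0,2]^n}\inf_wR(\mu,w),\qquad \mathcal R^{\rm shared}=\inf_w\sup_{\mu\in[0,2]^n}R(\mu,w).$$
The value $\inf_wR(\mu,w)$ is the envelope regret of [A], because its other regular proper losses give no additional policies ([A], Lemma B.4).

Let $\mathcal R^{\rm fit}$ be the first supremum restricted to means for which $\operatorname{logit}Q$ lies in the range of $\mathsf B$. For those means, every weighting fits all comparisons exactly. Clearly $\mathcal R^{\rm fit}\le\mathcal R^{\rm adapt}\le\mathcal R^{\rm shared}$.

### 3.2 Link drift and graph concentration

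Temperature absorbs a common scale, so put $b=g(2)/2$ and $\bar g=g/b$. The *drift* of $\nu$ is the largest average gain around a closed sequence of means:
$$\eta=\sup\Big\{\frac1k\sum_{i<k}\bar g(a_{i+1}-a_i):\ k\ge1,\ a_i\in[0,2],\ a_k=a_0\Big\}.$$
Always $0\le\eta\le2$, and $\eta\asymp V$ for small-support laws (Lemma 1).

Let $d_A$ be graph distance to a set $A$, and let $\psi(x)=xe^x-e^x+1$. Put
$$\mathcal C(t)=\max_{\rho(A)\ge1/2}\mathbb E_\rho\,\psi(t\,d_A),\qquad \theta=\max_{\rho(A)\ge1/2}\rho\{d_A\ge2\}.$$
For $\epsilon\ge0$, let $\zeta(\epsilon)$ be the unique root in $[0,1)$ of
$$\zeta^2=\mathcal C\big((1-\zeta)\epsilon/\beta\big).\tag{2}$$
The left side is the cost of shrinking all scores by the factor $1-\zeta$. The right side is the cost of the drift that remains.

The *spread constant* $\Sigma$ is the largest $\rho$-variance of a 1-Lipschitz vector. Lemma 3 gives
$$c\min\{\epsilon^2\Sigma,1\}\le\zeta(\epsilon)^2\le C\min\{\epsilon^2D^2,1\},\qquad \zeta(\epsilon)^2\asymp\epsilon^2\Sigma\ \text{ if }\epsilon D\le1.\tag{3}$$

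### 3.3 Sharp amplification on every graph

**Theorem 1 (Worst-case regret).** *For every $G$, $\rho$ and $\nu$ as in Section 3.1:*

*(i) The regret satisfies*
$$c\,\theta\,\zeta(\eta)^2\le\mathcal R^{\rm fit}\le\mathcal R^{\rm adapt}\le C\zeta(\eta)^2,\qquad \mathcal R^{\rm fit}\ge c\,\zeta(\eta)^2-C\eta^2.$$

*(ii) If $\rho$ is uniform, the average degree is at most $\Delta$, and $n\ge4\Delta+2$, then $\theta\ge1/(8\Delta+4)$. Hence*
$$\mathcal R^{\rm fit}\asymp_\Delta\mathcal R^{\rm adapt}\asymp_\Delta\zeta(\eta)^2.$$

*(iii) There are weights $\widehat w$, computed from $(G,Q)$ alone, with regret at most $C\zeta(3\eta)^2$ for every $\mu\in[0,2]^n$. The temperature does not depend on $\mu$.*

On a path with a small-support law, (ii) and (3) give $\min\{n^2V^2,1\}$. The periodic example of [A] is thus worst possible up to constants. The same order holds on a cycle: the closing edge repairs that example but leaves the worst case unchanged.

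The result extends to class-dependent laws $\nu_z$. In that model, $Q_{(i,j)}$ uses independent draws from $\nu_i$ and $\nu_j$, and $f_z$ uses $\nu_z$.

**Corollary 1 (Class-dependent laws).** *Let $0<V\le h^2$, with $h$ below a constant depending on $\beta$. Let $\mathcal R^{\rm gen}$ be the supremum of the envelope regret over $\mu\in[0,2]^n$ and centered finite laws $\nu_z$ on $[-h,h]$ of variance at most $V$. On every graph,*
$$c\,\zeta(cV)^2\le\mathcal R^{\rm gen}\le C\zeta(CV)^2.$$

### 3.4 The price of shared weights

Define the Euclidean spread
$$\Sigma^*=\max\big\{\mathbb E_\rho|u|^2:\ u:\mathcal Z\to\mathbb R^n,\ \mathbb E_\rho u=0,\ |u_i-u_j|\le1\text{ on }E\big\}.$$
This is a semidefinite program. For uniform $\rho$ it equals $|E|/(n\widehat a)$, where $\widehat a$ is the absolute algebraic connectivity.

**Theorem 2 (Shared weights on bounded-degree graphs).** *For each $\Delta\ge2$ there is $h_\Delta>0$ with the following property. Let $G$ have maximum degree at most $\Delta$ and $n\ge4\Delta+2$, and let $\rho$ be uniform. If $h\le h_\Delta$ and $0<V\le n^{-3}$, then*
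$$\mathcal R^{\rm adapt}\asymp_\Delta V^2\Sigma,\qquad\mathcal R^{\rm shared}\asymp_\Delta V^2\Sigma^*.$$
*The shared upper bound is attained by averaging uniform weights with weights that maximize the Laplacian spectral gap.*

The difficulty is that changing the means also changes the effective conductances of the fit. We construct exponentially many environments with identical linearized conductances, and show that a constant share of the current crosses the edges carrying their errors.

**Corollary 2 (Size of the gap).** *Under Theorem 2, $\mathcal R^{\rm shared}/\mathcal R^{\rm adapt}\le C_\Delta\log n$. There are arbitrarily large graphs of maximum degree three on which this ratio is at least $c\log n/\log\log n$.*

The local bound of [A] (Theorem 3 and Corollary 5) requires weights within a factor $\kappa$ of uniform. Its constants and support radius depend on $\kappa$. That restriction can be dropped.

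**Theorem 3 (Cycles without balance).** *There are universal $h_1,\xi_1>0$ with the following property. Take the cycle on $n=3J$ classes, $J\ge20$, with uniform $\rho$ and $\mu^0=(0,1,2,0,1,2,\dots)$. If $h\le h_1$ and $0\le\xi\le\xi_1$, then for every positive $w$,*
$$\sup_{\|\mu-\mu^0\|_\infty\le\xi}R(\mu,w)\ge c\min\{n^2V^2\xi^2,1\}.$$

For small $h$ and $\xi$, equal weights achieve $C\min\{n^2V^2\xi^2,1\}$ ([A], Corollary 5(i)). They are therefore optimal in order among all shared weightings.

### 3.5 Rates on specific graphs

**Proposition 1 (Prescribed weights).** *Scale $w$ so that $\sum_{e\ni z}w_e\le\rho_z$ for every $z$. Suppose $\gamma>0$ and $\gamma\operatorname{Var}_\rho x\le\sum_ew_e(\mathsf Bx)_e^2$ for all $x$. Then, for every common law and every $\mu\in[0,2]^n$,*
$$R(\mu,w)\le C\min\{\eta^2/\gamma,1\}.$$

**Corollary 3 (Examples).** *Let $\rho$ be uniform.*

*(i) For $\eta\le c$ and $n\ge C$, the three regrets of Section 3.1 have the following orders. Equal weights attain them.*

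| Graph | Order |
|---|---|
| Path or cycle | $\min\{n^2\eta^2,1\}$ |
| Grid $\{1,\dots,m\}^k$, including the hypercube | $\min\{km^2\eta^2,1\}$ |
| Complete binary tree | $\min\{\eta^2\log^2n,1\}$ |
| Bounded-degree expander (constants depend on degree and gap) | $\eta^2$ |

*(ii) Fix $\lambda>0$ and let $\eta\asymp1/\log n$. Form an $n$-vertex tree by attaching a path of $\lceil\lambda\beta\eta^{-1}\log n\rceil$ vertices to the center of a star. The worst-case regret tends to zero if and only if $\lambda\le1$.*

In (ii), $\eta^2\Sigma\to0$ and $\eta D\to\infty$ for every $\lambda$. Neither spread nor diameter can therefore replace (2). Nor can $\eta$ be replaced by a constant multiple of itself.

## 4 Discussion

Real-valued Lipschitz functions measure the error that no reweighting can repair. At small variance, their Euclidean counterparts measure the error of the best fixed weighting.

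**Scope.** These are population results, and they describe the worst case over bounded means. They do not predict the regret of each individual environment. When $\theta$ is small, Theorem 1 leaves an additive uncertainty of order $\eta^2$. The hard environment in Theorem 3 depends on $w$, whereas [A] uses one fixed pair for all balanced weightings.

**What remains open?** Theorem 2 needs bounded degree and $V\le n^{-3}$. We do not know the shared rate on all graphs outside that range. Corollary 2 also leaves a factor $\log\log n$.

## A Lemmas

**Lemma 1 (The link).** *The function $g$ is odd and strictly increasing, and $g(t)\le t$ for $t\ge0$. In particular $0<b\le1$. Moreover:*

*(a) $\eta\le\max_{|t|\le2}|\bar g(t)-t|\le\min\{9\eta,2\}$.*

*(b) There is $\phi:[0,2]\to\mathbb R$ with $\operatorname{osc}(\phi-\mathrm{id})\le10\eta$ and*
$$|\bar g(y-x)-\phi(y)+\phi(x)|\le\eta\qquad(x,y\in[0,2]).\tag{4}$$
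*There are arbitrarily long sequences in $[0,2]$, called tight, in which every step satisfies $\bar g(a_{i+1}-a_i)=\phi(a_{i+1})-\phi(a_i)+\eta$.*

*(c) For $h$ below a universal constant and any constant $|r|\le V$,*
$$\operatorname{logit}(F(t)+r)=t-V\tanh(t/2)+r/\sigma'(t)+O(h^2V)\quad\text{in }C^1[-3,3].\tag{5}$$
*Consequently $|g(t)-t|\le V$ on $[-2,2]$ and $cV\le\eta\le2V$. For $0<a\le1$,*
$$g(2a)-2g(a)=V\{K(a)+O(h^2)\},\qquad K(a)=2\tanh(a/2)-\tanh a>0.\tag{6}$$

*Proof.* Put $W=U-U'$. We have $F'>0$, and symmetry gives $2F(t)-1=\mathbb E[\sinh t/(\cosh t+\cosh W)]$. The opening claims follow.

(a) Let $e(t)=\bar g(t)-t$ and $m=\max_{|t|\le2}|e(t)|$. Increments of a closed sequence sum to zero, so $\eta\le m$. Since $\bar g$ maps $[0,2]$ to itself, $m\le2$.

The sequence $0,s,s+t,0$ and its reversal give $|e(s+t)-e(s)-e(t)|\le3\eta$ for $s,t\ge0$ with $s+t\le2$. Hence $|e(t)|\le(m+3\eta)/2$ on $[0,1]$. Since $e(2)=0$, also $|e(t)|\le|e(2-t)|+3\eta$ on $[1,2]$. Thus $m\le m/2+9\eta/2$.

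(b) Let $\phi(y)$ be the supremum of $\sum_i\{\bar g(a_{i+1}-a_i)-\eta\}$ over finite sequences in $[0,2]$ ending at $y$. One more step closes any such sequence, so $\phi\le2+\eta$. Uniform continuity of $\bar g$ makes $\phi$ continuous. Appending a step shows that the slack
$$\phi(y)-\phi(x)+\eta-\bar g(y-x)$$
is nonnegative. Exchanging $x$ and $y$ gives (4), and (a) gives the oscillation bound.

The total slack of an $N$-step sequence attains a minimum $s_N\ge0$ by compactness. Traverse any closed $k$-step sequence $N$ times and cut the result into $k$ pieces of $N$ steps. This shows that its average gain is at most $\eta-s_N/N$. The definition of $\eta$ forces $s_N=0$.

(c) We have $\mathbb EW^2=2V$ and $\mathbb EW^4\le8h^2V$, and the odd moments vanish. Taylor expansion of $\sigma$ and $\sigma'$ gives $F=\sigma+V\sigma''+O(h^2V)$ in $C^1$. Expand the logit about $\sigma(t)$, using $\sigma''/\sigma'=-\tanh(t/2)$ and $V^2\le h^2V$. This proves (5), and $r=0$ gives (6) and the bound on $g(t)-t$. Finally $b\ge1/2$ and $b\eta\le V$, while the sequence $0,2,1,0$ gives $3b\eta\ge g(2)-2g(1)$. ∎

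**Lemma 2 (KL estimates).** *For real $x,y$,*
$$\psi(x+y)\le4e^{2|y|}\{\psi(x)+y^2\}.\tag{7}$$
*For $x\ge0$, $\psi(-x)\le\psi(x)$ and $x^2/2\le\psi(x)\le x^2e^x/2$. If $q=\mathsf S_\rho(f/\beta)$ with $\operatorname{osc}f\le3$, then $c\le q/\rho\le C$. With $\ell=\log(p/q)$,*
$$\mathrm{KL}(p\|q)=\mathbb E_q\psi(\ell)\ge c\,\mathbb E_\rho\min\{\ell^2,1\},\qquad \mathrm{KL}(\mathsf S_q(y)\|q)\le\frac{\mathbb E_q\psi(y)}{\mathbb E_qe^y}.\tag{8}$$

*Proof.* Write $\psi(x)=x^2\chi(x)$ with $\chi(x)=\int_0^1te^{tx}dt$. The function $\chi$ is increasing, and $\chi(x+y)\le e^{|y|}\chi(x)$. This gives the bounds for $x\ge0$. The cases $|x|\ge|y|$ and $|x|<|y|$ give (7).

Since $\chi(-1)>1/4$ and $\psi$ decreases on the negative axis, $\psi(x)\ge\min\{x^2,1\}/4$. The identity in (8) uses $\mathbb E_qe^\ell=1$. For the last bound, put $m=\mathbb E_qe^y$. The divergence equals $(\mathbb E_qye^y-m\log m)/m$, and $m\log m\ge m-1$. ∎

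**Lemma 3 (The root).** *The function $\zeta$ is continuous and nondecreasing, and satisfies (3). Also $\Sigma\ge2/9$, so $\epsilon\le C\zeta(\epsilon)$ for $\epsilon\le6$.*

*Proof.* The function $z^2-\mathcal C((1-z)\epsilon/\beta)$ is continuous, strictly increasing in $z\in[0,1]$, and nonincreasing in $\epsilon$. It is nonpositive at $z=0$ and positive at $z=1$. This gives existence, uniqueness, continuity and monotonicity.

If $x$ is 1-Lipschitz with median zero, then
$$x_+\le d_{\{x\le0\}},\qquad x_-\le d_{\{x\ge0\}}.\tag{9}$$
For $\rho(A)\ge1/2$, Cauchy–Schwarz gives $\operatorname{Var}d_A\ge\mathbb Ed_A^2/2$. Hence $\Sigma/2\le\max_A\mathbb Ed_A^2\le2\Sigma$.

If $\zeta\le1/2$, equation (2) now gives $\zeta^2\ge c\epsilon^2\Sigma$. If $\epsilon D\le1$, it gives $\zeta^2\le\mathcal C(\epsilon/\beta)\le C\epsilon^2\Sigma$. Together with $\Sigma\le D^2$, these prove (3). Finally, some set has mass in $[1/3,2/3]$, and its indicator has variance at least $2/9$. ∎

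**Lemma 4 (Lipschitz score errors).** *Let $q=\mathsf S_\rho(f/\beta)$ with $\operatorname{osc}f\le3$, and let $0<\epsilon\le6$. Suppose $u=f+\epsilon x+e$, where $x$ is 1-Lipschitz and $\operatorname{osc}e\le10\epsilon$. Then, for $s=1-\zeta(\epsilon)$,*
$$\mathrm{KL}(\mathsf S_\rho(su/\beta)\|q)\le C\zeta(\epsilon)^2.$$

*Proof.* Subtract constants so that $x$ has median zero, $|f|\le3$ and $|e|\le10\epsilon$. The policy is $\mathsf S_q(y)$ with $y=(su-f)/\beta$. By Lemma 3, $|y-s\epsilon x/\beta|\le C\zeta$. The set $\{x\ge0\}$ therefore gives $\mathbb E_qe^y\ge c$. By (7) and (9),
$$\mathbb E_q\psi(y)\le C\{2\mathcal C(s\epsilon/\beta)+\zeta^2\}=3C\zeta^2.$$
Apply (8). ∎

**Lemma 5 (Electrical representation).** *For positive conductances $\omega$, let $T_\omega\delta$ be the zero-sum minimizer of $\sum_e\omega_e((\mathsf Bx)_e-\delta_e)^2$. Put $Y_\omega=\mathsf BT_\omega$.*

*(a) $\operatorname{osc}(T_\omega\delta)\le(n-1)\|\delta\|_\infty$, and all entries of $Y_\omega$ lie in $[-1,1]$.*

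*(b) If $|\log(\omega'_e/\omega_e)|\le\epsilon$ for all $e$, then $\operatorname{osc}(T_{\omega'}\delta-T_\omega\delta)\le n(e^{2n\epsilon}-1)\|\delta\|_\infty$.*

*(c) Up to a constant, $v_w=T_{\widetilde\omega}\operatorname{logit}Q$. Here $\widetilde\omega_e=w_e\sigma'(t_e)$ for some $t_e$ between $\operatorname{logit}Q_e$ and $(\mathsf Bv_w)_e$.*

*Proof.* Draw a spanning tree with probability proportional to the product of its conductances. Kirchhoff's theorem states that the unit current from $i$ to $j$ is the expected signed indicator of the tree path from $i$ to $j$ (Bollobás, 1998, Chapter II).

We have $T_\omega=L_\omega^+\mathsf B^\top\operatorname{diag}(\omega)$, where $L_\omega=\mathsf B^\top\operatorname{diag}(\omega)\mathsf B$. Thus $(T_\omega\delta)_j-(T_\omega\delta)_i$ is the expected signed sum of $\delta$ along that path. This proves (a). In (b), each tree probability changes by a factor in $[e^{-2n\epsilon},e^{2n\epsilon}]$. For (c), apply the mean value theorem to each residual in (1). ∎

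## B Proofs of the Main Results

### B.1 Proof of Theorem 1

If $\eta=0$, then $\bar g$ is the identity on $[-2,2]$ and all regrets vanish. Assume $\eta>0$.

**Reweighting attains slope $\eta$.** We use the circulation criterion of [A]. Suppose $\mathsf B^\top j=0$, and each $j_e$ has the sign of $(\mathsf Bv)_e-\operatorname{logit}Q_e$. Then $v$ solves (1) for the positive weights
$$w_e=j_e/\{\sigma((\mathsf Bv)_e)-Q_e\},\tag{10}$$
with $w_e=1$ where numerator and denominator vanish.

By (4), $\operatorname{logit}Q=b\{\mathsf B\phi(\mu)+\delta\}$ with $\|\delta\|_\infty\le\eta$. Fix $\epsilon\in(\eta,6]$. On the domain $\|\mathsf By\|_\infty<\epsilon$, minimize
$$-\sum_e\big[(\epsilon+\delta_e)\log(\epsilon+(\mathsf By)_e)+(\epsilon-\delta_e)\log(\epsilon-(\mathsf By)_e)\big].$$
The domain is nonempty and bounded modulo constants, and the objective diverges at its boundary. A minimizer therefore exists. It satisfies $\mathsf B^\top j=0$ for
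$$j_e=\frac{2\epsilon\{(\mathsf By)_e-\delta_e\}}{\epsilon^2-(\mathsf By)_e^2}.$$
By (10), $v=b\{\phi(\mu)+y\}$ is a DPO score. Apply Lemma 4 to $v/b$ with $f=\mu$ and $e=\phi(\mu)-\mu$. Letting $\epsilon\downarrow\eta$ gives $\mathcal R^{\rm adapt}\le C\zeta(\eta)^2$.

**Weights from the observed probabilities.** Put $k=2\lceil\log_2|E|\rceil$, and let $\widehat v$ minimize $\|\mathsf Bv-\operatorname{logit}Q\|_k$. The $(k-1)$st powers of its residuals form a circulation with the required signs, so (10) defines $\widehat w$. Since $|E|^{1/k}\le2$, comparison with any $v^0$ gives
$$\|\mathsf B(\widehat v-v^0)\|_\infty\le3\|\mathsf Bv^0-\operatorname{logit}Q\|_\infty.\tag{11}$$
Take $v^0=b\phi(\mu)$ and apply Lemma 4 with $\epsilon=3\eta$. The temperature is $b\beta/(1-\zeta(3\eta))$. This proves (iii).

**Layered means are fitted exactly.** Fix $A$ with $\rho(A)\ge1/2$. Add its points to a set $A_0$ until the mass first reaches $1/12$, and let $A_1=A\setminus A_0$. Since $\max\rho\le1/3$, both parts have mass at least $1/12$.

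Define the layer $L(z)=0$ on $A_0$ and $L(z)=\max\{d_A(z),1\}$ elsewhere. Adjacent classes differ by at most one layer. Set $m_0=0$ and $m_1=2$, choose any $m_2,m_3,\ldots\in[0,2]$, and put
$$\mu_z=m_{L(z)},\qquad u_z=\sum_{i<L(z)}\bar g(m_{i+1}-m_i).$$
Oddness of $g$ gives $\mathsf B(bu)=\operatorname{logit}Q$. Every weighting therefore returns the score $bu$ and fits all comparisons.

**The first two layers fix the temperature.** Fix $\tau$. Let $s=b\beta/\tau$, and let $\kappa$ be the KL divergence of the fitted policy from $q$. The log-ratio is $\ell=(su-\mu)/\beta-Z$ for a constant $Z$. It equals $-Z$ on $A_0$ and $2(s-1)/\beta-Z$ on $A_1$. By (8), there is $c_0>0$ such that $\kappa\le c_0$ implies
$$|Z|+|s-1|\le C\sqrt\kappa\le1/2.\tag{12}$$
Then $s(u-\mu)/\beta$ differs from $\ell$ by at most $C\sqrt\kappa$. By (7) and (8),
$$\mathbb E_\rho\psi\big(s(u-\mu)/\beta\big)\le C\kappa.\tag{13}$$
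The two bounds on $\kappa$ below are trivial if $\kappa>c_0$, because $\zeta\le1$ and $\eta\le2$. We may therefore assume (12) and (13).

**Maximal drift.** Write $\zeta=\zeta(\eta)$. Let $A$ attain $\mathcal C((1-\zeta)\eta/\beta)$, and let $m_2,m_3,\ldots$ be tight. On layer $k\ge2$, (4) gives
$$u_z=2+\phi(m_k)-\phi(2)+(k-2+\vartheta)\eta,\qquad|\vartheta|\le1.$$
On the first two layers, $u=\mu$. Hence $|u-\mu-\eta d_A|\le13\eta$ everywhere.

If $s\le1-\zeta$, then (12) gives $\zeta^2\le C\kappa$. Otherwise (2), (7) and (13) give
$$\zeta^2\le\mathbb E_\rho\psi(s\eta d_A/\beta)\le C(\kappa+\eta^2).$$
The means do not depend on $\tau$, so $\zeta^2\le C(\mathcal R^{\rm fit}+\eta^2)$.

**One step of drift.** Now let $A$ attain $\theta$. By Lemma 1(a), choose $m_2=m_3=\cdots$ with $|\bar g(m_2-2)-(m_2-2)|\ge\eta$. Then $|u-\mu|\ge\eta$ on $\{d_A\ge2\}$. Since $s\ge1/2$, (13) gives $\theta\eta^2\le C\kappa$. Thus $\theta\eta^2\le C\mathcal R^{\rm fit}$. Combining the two bounds proves (i).

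**Sparse graphs.** Under (ii), at least $n/2$ vertices have degree at most $2\Delta$. Select $\lfloor n/(4\Delta+2)\rfloor\ge n/(8\Delta+4)$ of them. Their closed neighborhood has at most $n/2$ vertices. Taking $A$ to be its complement gives the bound on $\theta$. ∎

### B.2 Proof of Theorem 2

Lemma 1(c) gives $\eta\asymp V$ and $\eta D\le1$. The rate for $\mathcal R^{\rm adapt}$ follows from Theorem 1(ii) and (3). Below, $\|\cdot\|$ is the $L^2(\rho)$ norm.

**Upper bound.** Let $X$ range over Gram matrices of centered maps with variance one, and let $w$ range over the closed simplex. By scaling,
$$1/\Sigma^*=\min_X\max_w\sum_{e=(i,j)}w_e(X_{ii}+X_{jj}-2X_{ij}).$$
The minimax theorem gives a gap-maximizing $w^*$ with $\operatorname{Var}_\rho x\le\Sigma^*\sum_ew_e^*(\mathsf Bx)_e^2$ for all $x$. Let $w$ be the average of $w^*$ and the uniform weights.

Put $\delta=\operatorname{logit}Q-\mathsf B\mu$, so $\|\delta\|_\infty\le V$. By Lemma 5, the centered error $x$ of $v_w-\mu$ equals $T_{\widetilde\omega}\delta$, and $\operatorname{osc}x\le nV\le1$. Hence $\sigma'(3)\le\widetilde\omega_e/w_e\le1/4$. Orthogonal projection gives $\sum\widetilde\omega_e(\mathsf Bx)_e^2\le\sum\widetilde\omega_e\delta_e^2$. Therefore $\|x\|^2\le CV^2\Sigma^*$. The last inequality of (8), at $\tau=\beta$, proves the upper bound.

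**Environments with identical conductances.** Fix any positive $w$. Put $a=\Delta^{-3/2}/4$ and $\alpha=g(2a)-2g(a)$. By (6), we can choose $h_\Delta$ so that $c_\Delta V\le\alpha\le V/4$.

Measure distance between edges in the line graph. An *induced matching* $M$ is a set of edges at pairwise distance at least three. For $s\in\{\pm1\}^M$, extended by zero to $E$, put $\mu=\mathbf 1+a\mathsf B^\top s$. The mean difference is $2as_e$ on $M$, is $\pm a$ on edges adjacent to $M$, and is zero elsewhere. Thus
$$\operatorname{logit}Q=\frac{g(a)}a\mathsf B\mu+\alpha s.$$
The conductances $\omega_e^M=w_e\sigma'(\operatorname{logit}Q_e)$ do not depend on $s$. They lie between $(w_e/4)\operatorname{sech}^2a$ and $w_e/4$. Write $T^M=T_{\omega^M}$.

By Lemma 5(a,c), $\|\mathsf Bv_w-\operatorname{logit}Q\|_\infty\le n\alpha$. Since $|(\log\sigma')'|\le1$, Lemma 5(b) applies with $\epsilon=n\alpha$. Up to a constant,
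$$v_w=\frac{g(a)}a\mu+\alpha(T^Ms+r),\qquad\operatorname{osc}r\le n(e^{2n^2\alpha}-1)\le4n^3\alpha\le1.\tag{14}$$

**Some matching carries much of its own current.** Let $u$ attain $\Sigma^*$, and define the vector-valued current $I^M=(T^M)^\top u/n$. Since $\mathsf B^\top I^M=u/n$,
$$\Sigma^*=\sum_e\langle(\mathsf Bu)_e,I_e^M\rangle\le\sum_e|I_e^M|.\tag{15}$$
For an edge $e$, form the induced matching $M^e$ by deleting from $M$ all edges within distance two of $e$ and then inserting $e$. The conductances $\omega=\omega^M$ and $\omega'=\omega^{M^e}$ differ only within distance three of $e$. There, $|\omega'/\omega-1|\le\sinh^2a\le2a^2$.

Put $\widetilde I=(\omega'/\omega)I^M$. The matrix $Y_{\omega'}^\top=\operatorname{diag}(\omega')\mathsf BL_{\omega'}^+\mathsf B^\top$ sends $I^M$ to $I^{M^e}$. It fixes $\widetilde I$, because $\widetilde I/\omega'$ is a gradient. Hence
$$I^{M^e}-I^M=(\mathrm{Id}-Y_{\omega'}^\top)(\widetilde I-I^M).$$
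The entries of $\mathrm{Id}-Y_{\omega'}^\top$ have modulus at most two. Each edge has at most $2\Delta^3$ edges within distance three. Therefore
$$\sum_e|I_e^{M^e}-I_e^M|\le8a^2\Delta^3\sum_e|I_e^M|=\tfrac12\sum_e|I_e^M|.$$
With (15), this gives $\sum_e|I_e^{M^e}|\ge\Sigma^*/2$ for every $M$.

Sum over all induced matchings. At most $2\Delta^2$ edges lie within distance two of $e$, so the map $(M,e)\mapsto(M^e,e)$ is at most $4^{\Delta^2}$-to-one. Consequently some $M$ satisfies
$$\sum_{e\in M}|I_e^M|\ge\tfrac12\,4^{-\Delta^2}\Sigma^*.$$
Fix this $M$, and abbreviate its operators and current as $T$, $Y$ and $I$.

**Choosing signs.** Let $\Gamma$ be a standard Gaussian vector, and set $s_e=\operatorname{sign}\langle\Gamma,I_e\rangle$ on $M$, breaking ties arbitrarily. Then
$$\mathbb E_\rho[(Ts)\langle\Gamma,u\rangle]=\sum_{e\in M}|\langle\Gamma,I_e\rangle|.$$
Apply Cauchy–Schwarz and average over $\Gamma$, using $\mathbb E\|\langle\Gamma,u\rangle\|\le\sqrt{\Sigma^*}$. This gives $\max_s\|Ts\|\ge c_\Delta\sqrt{\Sigma^*}$.

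**Temperature cannot absorb the error.** Let $k=|M|$. The component of $Ts$ orthogonal to $\mathbf 1$ and $\mu$ is
$$P(s)=Ts-\frac{s^\top Ys}{2k}\,\mathsf B^\top s.$$
On the sign cube, write $P=P_1+P_3$ as a sum of homogeneous multilinear parts of degrees one and three. The degree-one part of $(s^\top Ys)s_e$ has at most $3k$ terms, each of modulus at most one. Since $M$ is a matching, $\|P_1(s)-Ts\|\le3/2$.

Obtain $s'$ from $s$ by flipping each sign independently with probability $1/4$. Then $\mathbb EP(s')=P_1(s)/2+P_3(s)/8$, so $3P_1(s)=8\mathbb EP(s')-P(s)$. Hence $\max\|P_1\|\le3\max\|P\|$, and some $s$ has $\|P(s)\|\ge c_\Delta\sqrt{\Sigma^*}-1/2$.

Use this $s$, and let $\widetilde v,\widetilde\mu$ be the centered score and means. If $\Sigma^*$ exceeds a sufficiently large constant $C_\Delta$, then (14) gives
$$\operatorname{dist}(\widetilde v,\mathbb R\widetilde\mu)\ge c_\Delta V\sqrt{\Sigma^*}.$$
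Also $\|\widetilde\mu\|=a\sqrt{2k/n}$, and so $\|\widetilde v\|\le\|\widetilde\mu\|+n\alpha\le(1+1/a)\|\widetilde\mu\|$. At every temperature the log-ratio therefore satisfies
$$\beta\|\ell\|\ge\operatorname{dist}(\widetilde\mu,\mathbb R\widetilde v)=\frac{\|\widetilde\mu\|}{\|\widetilde v\|}\operatorname{dist}(\widetilde v,\mathbb R\widetilde\mu)\ge c_\Delta V\sqrt{\Sigma^*}.$$
By (8), the divergence is at least $c\min\{\|\ell\|^2,1/n\}$. Since $V^2\Sigma^*\le1/n$, the lower bound follows. If instead $\Sigma^*\le C_\Delta$, use $\mathcal R^{\rm shared}\ge\mathcal R^{\rm adapt}\ge c_\Delta V^2$. ∎

### B.3 Proof of Theorem 3

Assume $V\xi>0$. Orient the cycle forward. Each block consists of three consecutive classes with means $0,1,2$ and their outgoing edges.

**Many blocks have small residuals.** Let $v$ be the score at $\mu^0$. Put $r_i=\sigma((\mathsf Bv)_i)-Q_i$ and $e_i=(\mathsf Bv)_i-\operatorname{logit}Q_i$. By (1), $w_ir_i$ is constant, so all $e_i$ have one sign. Their sum is $J\alpha$, where now $\alpha=g(2)-2g(1)>0$. Hence all are positive, and at least $J/5$ blocks have $\sum e_i\le5\alpha/4$. Call these blocks *light*.

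**Rescaling a light block.** Change its means to $(0,a,2a)$, with $|a-1|\le\xi/2$, and keep its residuals $r_i$ fixed. With $(\lambda_0,\lambda_1,\lambda_2)=(1,1,-2)$, its total score increment becomes
$$H(a)=\sum_{i=0}^2\operatorname{logit}\{F(\lambda_ia)+r_i\}.$$
Here $0<r_i\le e_i/4\le V$, so (5) applies. It gives $r_i/\sigma'(\lambda_i)=e_i+O(h^2V)$ and
$$\begin{aligned}H'(a)&=-VK'(a)+\sum_i\lambda_i\tanh(\lambda_ia/2)\frac{r_i}{\sigma'(\lambda_ia)}+O(h^2V)\\&\le V\big\{-K'(1)+\tfrac52\tanh(1)K(1)+O(h^2+\xi)\big\}.\end{aligned}$$
We have $K'(1)=\tanh^2(1)-\tanh^2(1/2)>0.366$ and $\tfrac52\tanh(1)K(1)<0.310$. For small universal $h_1,\xi_1$, therefore, $H'\le-V/20$. Each light block can thus change its increment by exactly $+\delta$ or $-\delta$, where $\delta=V\xi/40$.

Let $m=\lfloor J/20\rfloor\ge J/40$. Take $4m$ light blocks in order and divide them into four successive groups of $m$. Change each increment by $+\delta$ in the second group and by $-\delta$ in the fourth.

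The new increments still sum to zero, and all residuals are unchanged. By (1), they define the fitted score $v'$ of the perturbed environment. We may normalize it so that $v'=v$ on the first group and $v'=v+m\delta$ on the third.

**Conversion to regret.** Choose arbitrary temperatures $\tau,\tau'$ for the two environments. Let $\kappa$ be the larger divergence, and let $\ell,\ell'$ be the log-ratios. We may assume that $\kappa$ is below a small constant, since otherwise the bound holds.

By (8) and averaging, the first and third groups each contain a block on which $|\ell|,|\ell'|\le C\sqrt\kappa$. On the first edge of such a block, the mean increment is one and both score increments are at most two. Hence $2/\tau\ge1/\beta-C\sqrt\kappa$, and likewise for $\tau'$. Thus $\tau,\tau'\le4\beta$.

The first classes of these two blocks both have mean zero. Their score difference is therefore at most $C\sqrt\kappa$ in modulus, under both $v$ and $v'$. The two differences are $m\delta$ apart, so $\kappa\ge cn^2V^2\xi^2$. ∎

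## C Proofs of Auxiliary Results

### C.1 Proof of Proposition 1

Write $v_w=b(\mu+x)$ and $u=e^{x/\beta}$. Pair (1) with the vector $u^2$, and add and subtract $\sigma(b\mathsf B\mu)$. The quantities $(\mathsf Bx)_e$ and $(\mathsf Bu^2)_e$ have the same sign. Using $b\le1$ and Lemma 1(a), we obtain
$$b\,\sigma'(3)\sum_ew_e\min\{|(\mathsf Bx)_e|,1\}\,|(\mathsf Bu^2)_e|\le\frac{9b\eta}4\sum_ew_e|(\mathsf Bu^2)_e|.$$
Let $\mathcal E=\sum_ew_e(\mathsf Bu)_e^2$. The identity $(\mathsf Bu)_e^2=\tanh(|(\mathsf Bx)_e|/(2\beta))\,|(\mathsf Bu^2)_e|$ bounds the left side below by $cb\mathcal E$. Cauchy–Schwarz bounds the last sum by $(2\mathcal E\,\mathbb E_\rho u^2)^{1/2}$. Hence $\mathcal E\le C\eta^2\mathbb E_\rho u^2$.

Since $q\asymp\rho$, it follows that $\operatorname{Var}_qu\le(C\eta^2/\gamma)\mathbb E_qu^2$. If this coefficient is at most $1/2$, then at $\tau=b\beta$,
$$\mathrm{KL}\le\operatorname{Var}_qu/(\mathbb E_qu)^2\le2C\eta^2/\gamma.$$
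Otherwise let $\tau\to\infty$, which gives regret at most two. ∎

### C.2 Proof of Corollary 1

Second-order expansion gives $\|\operatorname{logit}Q-\mathsf B\mu\|_\infty\le CV$ and $0\le f-\mu\le CV$. Apply (11) with $v^0=\mu$, and then Lemma 4. This proves the upper bound.

The common law $\pm\sqrt V$ and Theorem 1 give $\mathcal R^{\rm gen}\ge c\zeta(cV)^2-CV^2$. It remains to show $\mathcal R^{\rm gen}\ge cV^2$.

Take $\mu=0$. Use the law $\pm\sqrt V$ on a set of mass in $[1/3,2/3]$, and deterministic rewards elsewhere. Then $Q\equiv1/2$, so DPO always returns $\rho$. Its log-ratio to the target takes two values that differ by $\log\cosh(\sqrt V/\beta)\asymp V$. Apply (8). ∎

### C.3 Proof of Corollary 2

Let $u$ attain $\Sigma^*$, and put $x=\langle\Gamma,u\rangle$ for a standard Gaussian $\Gamma$. Averaging $\operatorname{Var}_\rho x\le\Sigma\|\mathsf Bx\|_\infty^2$ gives $\Sigma^*\le C\Sigma\log n$.

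For the example, take $k$ large, $X=\{1,\dots,k\}^k$ and $N=k^k$. Give each $x\in X$ a complete binary tree of depth $\lceil4\log_2N\rceil$. Join the trees of each pair $x\ne y$ by a path of length $\lceil N|x-y|\rceil$ between previously unused leaves. The maximum degree is three, $n\asymp N^5$, and $D\le CNk^{3/2}$. The interiors of the connecting paths contain at most a $1/k$ fraction of the vertices.

Map the tree of $x$ to $Nx$ and interpolate along the paths. This gives $\Sigma^*\ge cN^2k^3$.

The root values of a 1-Lipschitz vector form a $CN$-Lipschitz function on $X$ in the Euclidean metric. Extend it with the same constant to $[1/2,k+1/2]^k$. The uniform measure on this cube has Poincaré constant $k^2/\pi^2$, and rounding to $X$ moves a point by at most $\sqrt k/2$. The root values therefore have variance at most $CN^2k^2$.

Tree vertices lie within $O(\log N)$ of their roots, and the paths contribute at most $D^2/k$. Hence $\Sigma\le CN^2k^2$. Finally $k\asymp\log n/\log\log n$, and Theorem 2 gives both claims. ∎

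### C.4 Proof of Corollary 3

(i) On paths and cycles, distance from a vertex gives $\Sigma\ge cn^2$. On grids, the coordinate sum gives $\Sigma\ge k(m^2-1)/12$. On the binary tree, depth with opposite signs in the two halves gives $\Sigma\ge c\log^2n$. These bounds tend to infinity with $n$. For small $\eta$ and large $n$, (3) therefore absorbs the term $C\eta^2$ in Theorem 1(i). The expander lower bound follows from Theorem 1(ii).

For the upper bounds, scaled equal weights give $\gamma\ge c/n^2$ on paths and cycles, $\gamma\ge2/(km^2)$ on grids, and constant $\gamma$ on expanders. Apply Proposition 1. On a tree the score does not depend on $w$, so Theorem 1 and the diameter bound in (3) apply.

(ii) Let $L$ be the length of the attached path. For large $n$, every set of mass at least $1/2$ meets the star, and the star itself is such a set. Thus
$$\psi(tL)/n\le\mathcal C(t)\le\psi(2t)+L\,\psi(t(L+1))/n.$$
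For fixed $s\in(0,1)$, this shows that $\mathcal C(s\eta/\beta)$ tends to zero if $s\lambda<1$ and to infinity if $s\lambda>1$. By (2), $\zeta(\eta)\to\max\{1-1/\lambda,0\}$. Since $\eta\to0$, Theorem 1(i) gives the threshold. ∎
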